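\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\mF}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\mL}{\mathcal L}
\newcommand{\mW}{\mathcal W}
\newcommand{\fR}{\mathfrak R}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\underline{#1.}}}

\begin{document}
\title{Minimax Generative Modelling via Vector Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the minimax rates of conditional generative modelling for a bounded response in $\RR^k$, $k\ge2$, whose conditional Brenier map is $\beta$-H\"older in a $d$-dimensional covariate. No density, curvature or regularity in the latent variable is assumed. Up to logarithmic factors, the rate is $n^{-\beta/(k\beta+d)}$ for the conditional law and $n^{-\beta/(k\beta+d)}+n^{-\beta/(2d)}$ for the generator. Vector quantile regression attains the second rate. To prove this, we bound its risk, over any compact convex class and for any design, by the complexity of a scalar regression problem with heavy-tailed noise. The same assumptions on the Knothe--Rosenblatt map do not guarantee either rate.
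\end{abstract}

\section{Introduction}

A conditional generator turns a covariate $X$ and independent noise $U$ into a variable that should be distributed like a response $Y$ given $X$. The appeal of such models is that they can describe distributions with atoms, gaps or low-dimensional supports. A theory of conditional generation should therefore avoid conditions that rule these distributions out.

For scalar $Y$, the conditional quantile function is a canonical generator. Schmidt-Hieber and Zamolodtchikov \cite{SZ} feed the same uniform variable to the true and the estimated generator and measure the expected distance between the outputs. For conditional distribution functions that are $\beta$-smooth in $x\in[0,1]^d$, they obtain the minimax rate $n^{-\beta/(2\beta+d)}$ without requiring a conditional density. Their argument relies on the equality of the $L^1$ distances between quantile functions and between distribution functions, which is specific to the real line. They leave the multivariate case open. In particular, they ask whether the Knothe--Rosenblatt map gives optimal rates and what must be assumed about the generator.

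Another multivariate quantile function is the gradient of a convex function that transports the noise to the conditional law. This conditional Brenier map is the object of the vector quantile regression of Carlier, Chernozhukov and Galichon \cite{CCG}. The standard minimax theory for Brenier maps assumes two-sided curvature bounds on the potential \cite{HR,MBNW} or a discrete target \cite{PDN}. In the conditional setting, sharp rates were recently obtained under curvature bounds and for smoothness at most one in the covariate \cite{PMK}.

We show that smoothness of the Brenier map in the covariate is sufficient on its own, and we determine the minimax exponents for every smoothness and all dimensions $d\ge1$, $k\ge2$. Section \ref{sec.setup} describes the model and the estimator. Section \ref{sec.rates} gives a risk bound over general convex classes, the resulting rates for linear and H\"older models, and lower bounds. These reveal a transition at $\beta=d/k$, below which the generator is polynomially harder to learn than the distribution it generates. The section ends with the Knothe--Rosenblatt map, for which the analogous statements fail. Section \ref{sec.conclusion} lists what remains open, and the appendix contains the proofs.

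\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $t_+=\max(t,0)$. For functions of $x$, $\|\cdot\|_2$ is the norm of $L^2(P_X)$ and $\|\cdot\|_\infty$ is the supremum norm. The Wasserstein distance of order one is $W_1$. We set $\Omega=[0,1]^k$, and $\phi^*(y)=\max_{u\in\Omega}\{\ip uy-\phi(u)\}$ for continuous $\phi\colon\Omega\to\RR$. For functions of $(u,x)$, gradients and conjugates refer to $u$. The letter $\eps$, with or without indices, denotes independent uniform signs.

\section{Problem setup}\label{sec.setup}

We observe $n\ge2$ independent copies $S_n=\{(X_i,Y_i)\}_{i\le n}$ of $(X,Y)$. The covariate has an arbitrary unknown distribution $P_X$ on a measurable space $\mathcal X$. The response takes values in $[-1,1]^k$ with $k\ge2$.

\subsection{Model and loss}

Let $U$ be uniform on $\Omega$ and independent of $X$. By Brenier's theorem \cite{Br}, for each $x$ there is a convex function $\phi(\cdot,x)$ such that $\nabla\phi(U,x)$ has law $P_{Y|X=x}$. The gradient is unique almost everywhere, and it maximises the expected inner product with $U$ among all couplings of the two laws. Let $T(u|x)$ be the vector of right partial derivatives of $\phi(\cdot,x)$ at $u\in(0,1)^k$. Then, in distribution,
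\[
(X,Y)=\big(X,T(U|X)\big).
\]
An estimator is a measurable map $\wh T$, possibly randomised, computed from $S_n$. It generates $\wh Y=\wh T(U|X)$. We consider the losses
\[
\mL=\E\big[|\wh T(U|X)-T(U|X)|\,\big|\,\wh T\big],\qquad
\mW=\int W_1\big(P_{\wh Y|X=x},P_{Y|X=x}\big)\,dP_X(x).
\]
The first is the loss of \cite{SZ}. The second only compares the laws of the outputs. For scalar monotone generators they coincide. In general, $\mW\le\mL$.

\subsection{Vector quantile regression}

Let $\mF$ be a convex set of measurable functions $\mathcal X\to[-1,1]$. To settle questions of existence and measurability, we take $\mF$ compact for $\|\cdot\|_\infty$.

\begin{definition}[Potentials over $\mF$]
The class $\Phi(\mF)$ consists of all $\phi\colon\Omega\times\mathcal X\to\RR$ such that
\begin{enumerate}
\item[$(i)$] $\phi(\cdot,x)$ is continuous and convex, with $\phi(0,x)=0$, for every $x$;
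\item[$(ii)$] each right partial derivative $x\mapsto T_j(u|x)$ belongs to $\mF$, for every $u\in(0,1)^k$.
\end{enumerate}
\end{definition}

Given $(i)$, condition $(ii)$ holds exactly when all difference quotients of $\phi$ along the coordinate axes of $\Omega$ lie in $\mF$. Hence $\Phi(\mF)$ is convex, and it is compact by the Arzel\`a--Ascoli theorem. The estimator is $\wh T=\nabla\wh\phi$ for a measurable choice of
\begin{equation}\label{eq.vqr}
\wh\phi\in\operatorname*{argmin}_{\psi\in\Phi(\mF)}\ \sum_{i=1}^n\rho_\psi(X_i,Y_i),
\qquad \rho_\psi(x,y)=\int_\Omega\psi(u,x)\,du+\psi^*(y,x).
\end{equation}
This convex problem has no tuning parameter besides $\mF$. For linear models it is the dual programme of \cite{CCG}, with convexity and boundedness added as constraints. For a scalar response, $\rho_\psi$ would be the check loss integrated over all quantile levels, up to a term that does not involve $\psi$.

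\subsection{Smoothness assumptions}

\begin{definition}[Smoothness class]
Let $\mathcal X=[0,1]^d$ and $\beta=\ell+\gamma$, with $\ell\ge0$ an integer and $\gamma\in(0,1]$. The class $\mH_\beta$ contains the functions whose partial derivatives of order $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are $\gamma$-H\"older with constant one.
\end{definition}

Other radii follow by rescaling $Y$. The assumption $\phi\in\Phi(\mH_\beta)$ says that, for fixed noise, the output moves smoothly with the covariate. The map $T(\cdot|x)$ may be discontinuous and non-injective, and every law on $[-1,1]^k$ occurs as a conditional law in the model. The assumption does exclude, for instance, two fixed atoms whose weights vary with $x$.

\section{Rates of convergence}\label{sec.rates}

We first bound the risk of \eqref{eq.vqr}, then prove that the resulting exponents are optimal, and finally turn to the Knothe--Rosenblatt map.

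\subsection{Upper bounds}

For an integer $M\ge1$ and a variable $A$ uniform on $[0,1]$, define
\[
\zeta=\eps\,(A\vee M^{-k})^{1/k-1}.
\]
This is a symmetric variable with tail index $k/(k-1)$, truncated at $M^{k-1}$. For independent copies $\zeta_i$ that are independent of the $X_i$, set
\[
\fR_n(\mF,M)=\E\sup_{g\in\mF-\mF}\Big\{\frac1n\sum_{i=1}^n\zeta_ig(X_i)-\|g\|_2^2\Big\}.
\]
This is an offset complexity of the type used in \cite{LRS} to analyse least squares. It corresponds to scalar regression over $\mF$ with noise $\zeta$.

\begin{theorem}\label{th.general}
There is a constant $C_k$, depending only on $k$, such that for every $\mF$ as above, every $P_X$, every $\phi\in\Phi(\mF)$ and every $M\ge1$, the estimator \eqref{eq.vqr} satisfies
\[
\E[\mL^2]\le C_k\big(M^{-2}+\fR_n(\mF,M)\big).
\]
\end{theorem}

The proof bounds the excess loss from below by an integral over $u$ of losses that each involve only the curve $x\mapsto\nabla\psi(u,x)$. A single one of these losses can be flat. Their integral grows quadratically, because the Hessian of a Lipschitz convex function has bounded total mass. Convexity of $\mF$ allows us to integrate over $u$ before localising the empirical process, so no pointwise curvature is needed.

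\begin{corollary}\label{cor.linear}
If $\mF$ lies in a linear space of dimension $p\le n$, then for every $P_X$ and every $\phi\in\Phi(\mF)$,
\[
\E[\mL]\le C_k\begin{cases}\sqrt{(p/n)\log(en/p)},&k=2,\\ (p/n)^{1/k},&k\ge3.\end{cases}
\]
\end{corollary}

Thus linear vector quantile regression recovers the generator as accurately as one unconditional law can be estimated in $W_1$ from $n/p$ observations; see \cite[Theorem 4.1]{PMK} for the latter rate. For H\"older classes we obtain the following result.

\begin{theorem}\label{th.holder}
Let $\beta>0$. There is $C=C(k,d,\beta)$ such that, for every $P_X$ on $[0,1]^d$ and every $\phi\in\Phi(\mH_\beta)$:
\begin{enumerate}
\item[$(i)$] the estimator \eqref{eq.vqr} with $\mF=\mH_\beta$ satisfies
\[
\E[\mL]\le C\big(n^{-\beta/(k\beta+d)}+n^{-\beta/(2d)}\big)\log n,
\]
and the factor $\log n$ can be omitted if $k\ge3$ and $\beta\ne d/k$;
\item[$(ii)$] an estimator depending only on $k,d,\beta$ satisfies $\E[\mW]\le Cn^{-\beta/(k\beta+d)}\log^2n$.
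\end{enumerate}
\end{theorem}

The closest earlier work is that of Park, Moon and Kim \cite{PMK}, who treat arbitrary designs and $\beta\le1$. For conditional laws that are H\"older in $W_1$, they find the exact order of the $\mW$-risk. For $\beta\le1$, part $(ii)$ therefore follows from their results, with a better logarithmic factor. They also estimate the conditional Brenier map at the same rate in $L^2$, assuming that the map is Lipschitz and the density is bounded. These conditions force the Hessian of $\phi$ to be bounded above and below. Part $(i)$ concerns the weaker $L^1$ norm, but needs neither condition and covers all $\beta$. Tang and Yang \cite{TY} obtain Wasserstein rates under higher-order smoothness for smooth densities on smooth manifolds, and \cite{BPBMN} proposes an entropic estimator of conditional Brenier maps.

For arbitrary bounded targets, errors in the law can be converted into errors in the map by the stability theorem of Delalande and M\'erigot \cite{DM}, which has H\"older exponent $1/6$. Any conversion of this kind loses a power of the rate, so our proof works directly with the latent variables. Integrated bounds on the oscillation of convex gradients, related to Lemma \ref{lem.convex}$(i)$ below, are used in the stability analysis of \cite{CDM}.

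\subsection{Lower bounds}

The term $n^{-\beta/(2d)}$ is familiar from least squares over large classes, where it reflects a weakness of empirical risk minimisation. Here, no estimator can avoid it.

\begin{theorem}\label{th.lower}
Let $\beta>0$ and let $P_X$ be uniform on $[0,1]^d$. There is $c=c(k,d,\beta)>0$ such that, for all sufficiently large $n$,
\begin{align}
\inf_{\wh T}\sup_{\phi\in\Phi(\mH_\beta)}\E[\mW]&\ge c\,n^{-\beta/(k\beta+d)},\label{eq.low1}\\
\inf_{\wh T}\sup_{\phi\in\Phi(\mH_\beta)}\E[\mL]&\ge c\,n^{-\beta/(2d)}(\log n)^{-26},\label{eq.low2}
\end{align}
where the infima range over all estimators.
\end{theorem}

Since $\mW\le\mL$, Theorems \ref{th.holder} and \ref{th.lower} determine both minimax rates up to logarithms:
\[
\begin{array}{c|cc}
&\beta\ge d/k&\beta<d/k\\ \hline
\text{conditional law }(\mW)&n^{-\beta/(k\beta+d)}&n^{-\beta/(k\beta+d)}\\
\text{generator }(\mL)&n^{-\beta/(k\beta+d)}&n^{-\beta/(2d)}
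\end{array}
\]
For $k\ge3$ and $\beta>d/k$, the bounds match up to constants. The gap between the two rows appears neither for scalar responses nor under the curvature conditions of \cite{PMK}.

To prove \eqref{eq.low2}, we construct two laws on a strip of width $\delta$. They differ only across the strip, yet their Brenier maps differ by nearly $\sqrt\delta$ along it. A random H\"older shift of size $\delta\approx n^{-\beta/d}$ then hides the difference between the laws. Square-root instability of Brenier maps in $L^2$ goes back to \cite{Gi}, and the behaviour of the maps on thin strips is related to the limit theorem of \cite{CGS}. Hiding a phase by random shifts is an idea familiar from multi-reference alignment \cite{BNR}.

\subsection{The Knothe--Rosenblatt map}

The Knothe--Rosenblatt map generates $Y_j$ by evaluating at $U_j$ the quantile function of $Y_j$ given $(X,Y_1,\dots,Y_{j-1})$. Let $\mathcal A$ be the class of affine functions $[0,1]^d\to[-1,1]$ whose slopes have $\ell^1$ norm at most one. Then $\mathcal A\subset\mH_\beta$ for every $\beta$. Let $\mathcal K$ be the set of conditional Knothe--Rosenblatt maps $T$ with $T_j(u|\cdot)\in\mathcal A$ for all $u$ and $j$. In the next theorem, the losses refer to this map.

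\begin{theorem}\label{th.kr}
If $P_X$ is uniform on $[0,1]^d$, there is $c=c(k,d)>0$ such that
\[
\inf_{\wh T}\sup_{T\in\mathcal K}\E[\mL]\ge1
\qquad\text{and}\qquad
\inf_{\wh T}\sup_{T\in\mathcal K}\E[\mW]\ge c\,n^{-(d+2)/(4d+2k-2)}.
\]
\end{theorem}

The first bound is elementary. It has the same cause as the inconsistency of empirical measures in adapted Wasserstein distance \cite{BBBW}. The second shows that a difficulty remains when only the law matters. For affine Brenier maps, Corollary \ref{cor.linear} gives the exponent $1/k$. The exponent in Theorem \ref{th.kr} is strictly smaller if $k=2$, $d\ge2$ or $k=3$, $d\ge3$, and it tends to $1/4$ as $d$ grows. This is a comparison of two modelling assumptions. It does not conflict with positive results for triangular maps under smooth densities, such as \cite{ISPH}.

\section{Conclusion}\label{sec.conclusion}

The link between generative modelling and quantile regression extends to multivariate responses through the Brenier map. Smoothness in the covariate suffices, and vector quantile regression attains the minimax exponent for the generator at every smoothness. We have not determined the exact logarithmic factors when $k=2$ or $\beta\le d/k$. The proofs also use a bounded response, whereas the scalar theory of \cite{SZ} needs only $2+\delta$ moments. Extensions to heavy tails, and sharp rates over non-convex classes such as compositional models, remain to be studied.

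\appendix
\section{Proofs}

\noindent\textbf{Additional notation.} The constants $c,C>0$ may change from line to line. They depend only on $k$ in the proofs of Theorem \ref{th.general} and Corollary \ref{cor.linear}, and on $k,d,\beta$ afterwards. The area of the unit sphere in $\RR^k$ is $s_k$.

\subsection{Proofs of the upper bounds}

We begin with two lemmas. Part $(ii)$ of the first is the classical potential representation behind \cite[Lemma 7.16]{GT}.

\begin{lemma}\label{lem.convex}
Let $\psi$ be continuous and convex on $\Omega$, with partial derivatives bounded by one. Let $g$ be Lipschitz on $\Omega$, let $v\in(0,1)^k$ and let $h,y\in\RR^k$.
\begin{enumerate}
\item[$(i)$] $\int_{\Omega\cap(\Omega-h)}|\nabla\psi(u+h)-\nabla\psi(u)|\,du\le2k|h|$.
\item[$(ii)$] There is a kernel $K$, not depending on $g$, with $|K(u,v)|\le C|u-v|^{1-k}$ and $\int_\Omega K(u,v)\,dv=0$, such that
\[
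\int_\Omega g(u)\,du-g(v)=\int_\Omega\ip{\nabla g(u)}{K(u,v)}\,du.
\]
\item[$(iii)$] $\displaystyle\psi^*(y)\ge\ip vy-\psi(v)+\int_\Omega\frac{\ip{y-\nabla\psi(u)}{u-v}_+}{s_k|u-v|^k}\,du$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ If $\psi$ is smooth, its Hessian is positive semidefinite, so
\[
|\nabla\psi(u+h)-\nabla\psi(u)|\le|h|\int_0^1\sum_{j=1}^k\partial_j^2\psi(u+th)\,dt.
\]
Each $\partial_j^2\psi$ is non-negative and has integral at most $2$ over $\Omega$, which gives the claim. In general, mollify on a smaller cube and apply Fatou's lemma.

$(ii)$ Integrate $g(w)-g(v)=\int_0^1\ip{\nabla g(v+t(w-v))}{w-v}\,dt$, valid for almost every $w$, over $w\in\Omega$. The substitution $u=v+t(w-v)$ gives the formula with
\[
K(u,v)=(u-v)\int_0^1t^{-k-1}\,\1\big(v+(u-v)/t\in\Omega\big)\,dt.
\]
The indicator vanishes for $t<|u-v|/\sqrt k$, which gives the bound on $|K|$. With $h=(u-v)/t$,
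\[
\int_\Omega K(u,v)\,dv=\int_0^1\!\!\int_{\RR^k}h\,\1\big(u-th\in\Omega,\ u+(1-t)h\in\Omega\big)\,dh\,dt.
\]
This is zero, since $(t,h)\mapsto(1-t,-h)$ reverses the sign of the integrand.

$(iii)$ The function $w\mapsto\ip wy-\psi(w)$ is concave. Its maximum along a ray from $v$ within $\Omega$ is therefore its value at $v$ plus the integral of the positive part of its derivative along the ray. This maximum is at most $\psi^*(y)$. Average over the direction of the ray and use polar coordinates.
\end{proof}

The second lemma is a form of Maurer's vector contraction inequality \cite{Ma}.

\begin{lemma}\label{lem.contraction}
Let $z\colon I\to\RR^k$ and $b\colon I\to\RR$ be bounded functions on a set $I$. If $F\colon\RR^k\to\RR$ is $\Lambda$-Lipschitz for $|\cdot|_\infty$, then
\[
\E\sup_{a\in I}\big\{\eps F(z(a))+b(a)\big\}\le\E\sup_{a\in I}\Big\{\Lambda\sum_{j=1}^k\eps_jz_j(a)+b(a)\Big\}.
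\]
\end{lemma}

\begin{proof}
Twice the left side equals $\sup_{a,a'}\{F(z(a))-F(z(a'))+b(a)+b(a')\}$. Since $|w|_\infty\le\E|\sum_j\eps_jw_j|$, this is at most
\[
\E\sup_{a,a'}\Big\{\Lambda\Big|\sum_j\eps_j\big(z_j(a)-z_j(a')\big)\Big|+b(a)+b(a')\Big\}.
\]
By symmetry in $(a,a')$, the absolute value can be dropped. The expression is then twice the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.general}]
We may assume that $Y_i=T(U_i|X_i)$. Write $Z=(X,U)$ and $Y=T(U|X)$, and let $P$ and $P_n$ be the law of $Z$ and the empirical measure of the $Z_i=(X_i,U_i)$. Divide $\Omega$ into $M^k$ equal cubes. Given $Z$, let $V$ be uniform on the cube containing $U$, and let $\E_V$ denote expectation over $V$ alone. Then $V$ is uniform on $\Omega$ and independent of $X$. The density of $(U,V)$ is at most $M^k\1(|u-v|_\infty\le1/M)$, so Lemma \ref{lem.convex}$(i)$ gives
\begin{equation}\label{eq.UV}
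\E|T(U|x)-T(V|x)|\le C/M\qquad\text{for all }x.
\end{equation}

\step{A minorant of the excess loss} For $u\in(0,1)^k$ and $z\in\RR^k$, define
\[
\lambda_u(z,Z)=\E_V\Big[\ip{z-T(u|X)}{K(u,V)}+\frac{\ip{Y-z}{u-V}_+}{s_k|u-V|^k}\Big].
\]
Almost surely $\phi(\cdot,X)$ is differentiable at $U$. In that case $\phi^*(Y,X)=\ip UY-\phi(U,X)$, and hence
\[
\phi^*(Y,X)=\E_V\big[\ip VY-\phi(V,X)\big]+B(Z),\qquad
B(Z)=\E_V\big[\phi(V,X)-\phi(U,X)-\ip Y{V-U}\big].
\]
By convexity, $B(Z)\le\E_V\ip{T(V|X)-T(U|X)}{V-U}$. Thus $PB\le CM^{-2}$ by \eqref{eq.UV}. Apply Lemma \ref{lem.convex}$(iii)$ to $\psi(\cdot,X)$ and Lemma \ref{lem.convex}$(ii)$ to $(\psi-\phi)(\cdot,X)$, both at $v=V$. Averaging over $V$ gives, simultaneously for all $\psi\in\Phi(\mF)$,
\begin{equation}\label{eq.minorant}
\rho_\psi(X,Y)-\rho_\phi(X,Y)\ge\int_\Omega\lambda_u\big(\nabla\psi(u,X),Z\big)\,du-B(Z).
\end{equation}

\step{Quadratic growth after integration} Since $K(u,V)$ has mean zero,
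\[
m_u(z,x):=\E[\lambda_u(z,Z)|X=x]=\E\frac{\ip{T(U|x)-z}{u-V}_+}{s_k|u-V|^k}\ge0.
\]
We claim that every measurable $z\colon\Omega\to[-1,1]^k$, whether or not it is a gradient, satisfies
\begin{equation}\label{eq.growth}
\int_\Omega m_u(z(u),x)\,du\ge c_1L^2-M^{-2},\qquad L=\int_\Omega|z(u)-T(u|x)|\,du,
\end{equation}
with $c_1=c_1(k)>0$. We omit $x$ from the notation. Let $s>0$, and let $u$ be at distance more than $s$ from the boundary of $\Omega$. Restricting the expectation to $|V-u|\le s$ yields
\[
m_u(z(u))\ge c_0s\,|z(u)-T(u)|-\E\frac{\1(|V-u|\le s)\,|T(U)-T(u)|}{s_k|u-V|^{k-1}},
\]
where $c_0>0$ is the mean of $(\theta_1)_+$ over the unit sphere. Now integrate over these $u$. The omitted points have volume at most $2ks$. In the last term, use $|T(U)-T(u)|\le|T(U)-T(V)|+|T(V)-T(u)|$. By \eqref{eq.UV} and Lemma \ref{lem.convex}$(i)$, its integral is at most
\[
\frac{Cs}M+\frac{2k}{s_k}\int_{|h|\le s}|h|^{2-k}\,dh=\frac{Cs}M+ks^2.
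\]
The left side of \eqref{eq.growth} is therefore at least $c_0sL-Cs^2-M^{-2}$. Optimising over $s$ proves the claim.

\step{Reduction to one empirical process for each $u$} For $f\in\mF^k$, let $\lambda_u(f)$ be the function $Z\mapsto\lambda_u(f(X),Z)$, and put
\[
S_u=\sup_{f\in\mF^k}\big\{(P-P_n)\lambda_u(f)-\tfrac12P\lambda_u(f)\big\}.
\]
By \eqref{eq.vqr} and \eqref{eq.minorant}, $\int P_n\lambda_u(\wh T(u|\cdot))\,du\le P_nB$. Together with \eqref{eq.growth} and Jensen's inequality, this gives
\begin{equation}\label{eq.basic}
c_1\mL^2-M^{-2}\le\int_\Omega P\lambda_u\big(\wh T(u|\cdot)\big)\,du\le2P_nB+2\int_\Omega S_u\,du.
\end{equation}

The Lipschitz constant of $z\mapsto\lambda_u(z,Z)$ is at most $C\,\E_V|u-V|^{1-k}\le C(|u-U|\vee M^{-1})^{1-k}$. Indeed, if $|u-U|\ge2\sqrt k/M$, then $|u-V|\ge|u-U|/2$. Otherwise the expectation is at most $M^k\int_{|h|\le3\sqrt k/M}|h|^{1-k}dh=CM^{k-1}$. Let $A_u$ be the volume of $\{w\in\Omega:|w-u|\le|U-u|\}$. This variable is uniform on $[0,1]$, independent of $X$, and at most $2^k|U-u|^k$. The Lipschitz constant for $|\cdot|_\infty$ is thus bounded by $C\Lambda$, where $\Lambda=(A_u\vee M^{-k})^{1/k-1}$.

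Symmetrise, and then apply Lemma \ref{lem.contraction} to one observation at a time, conditionally on everything else. This gives
\begin{align}
\E S_u&\le\E\sup_{f\in\mF^k}\Big\{\frac2n\sum_{i=1}^n\eps_i\lambda_u(f(X_i),Z_i)-\tfrac12P\lambda_u(f)\Big\}\notag\\
&\le\E\sup_{f\in\mF^k}\Big\{\frac{C_2}n\sum_{i=1}^n\sum_{j=1}^k\eps_{ij}\Lambda_i\big(f_j(X_i)-T_j(u|X_i)\big)-\tfrac12P\lambda_u(f)\Big\},\label{eq.contracted}
\end{align}
where we may take $C_2\ge c_1$. The terms involving $T_j$ could be inserted because they are centred and do not depend on $f$.

\step{Averaging over $u$} The joint law of $(X_i,\Lambda_i,\eps_{ij})_{i,j}$ does not depend on $u$. We may therefore use the same variables in \eqref{eq.contracted} for all $u$ and integrate over $u$ inside the expectation. Fix their values, choose a measurable family of maximisers $f^u$, and set
\[
g_j=\int_\Omega\big(f_j^u-T_j(u|\cdot)\big)\,du.
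\]
Since $\mF$ is closed and convex, $g_j\in\mF-\mF$. Applying \eqref{eq.growth} to $z(u)=f^u(x)$ gives
\[
\int_\Omega P\lambda_u(f^u)\,du\ge c_1\sum_{j=1}^k\|g_j\|_2^2-M^{-2}.
\]
Each $\eps_{ij}\Lambda_i$ has the law of $\zeta$. Consequently,
\[
\int_\Omega\E S_u\,du\le M^{-2}+k\,\E\sup_{g\in\mF-\mF}\Big\{\frac{C_2}n\sum_{i=1}^n\zeta_ig(X_i)-\frac{c_1}2\|g\|_2^2\Big\}
\le M^{-2}+\frac{kC_2}t\,\fR_n(\mF,M),
\]
where $t=c_1/(2C_2)\le1$ and we used $tg\in\mF-\mF$. Taking expectations in \eqref{eq.basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.linear}]
Write $\mathbb G(g)=n^{-1}\sum_i\zeta_ig(X_i)$. If $b_1,b_2,\dots$ is an $L^2(P_X)$-orthonormal basis of a space $E$ of dimension at most $p$, then for $t>0$,
\begin{equation}\label{eq.linear}
\E\sup_{g\in E}\big\{\mathbb G(g)-t\|g\|_2^2\big\}=\frac1{4t}\sum_j\E\,\mathbb G(b_j)^2\le\frac{p\,\E\zeta^2}{4tn}.
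\end{equation}
Direct integration gives $\E\zeta^2=1+2\log M$ for $k=2$ and $\E\zeta^2\le4M^{k-2}$ for $k\ge3$. Apply Theorem \ref{th.general} with $M=\lceil(n/p)^{1/k}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.holder}$(i)$]
Let $\kappa=\log n$ if $k=2$ and $\kappa=1$ otherwise. Set
\[
r=n^{-\beta/(k\beta+d)},\qquad M=\lceil1/r\rceil,\qquad
l_0=\Big\lfloor\frac{\log_2n}{k\beta+d}\Big\rfloor,\qquad l_1=\Big\lfloor\frac{\log_2n}d\Big\rfloor.
\]
For $g\in\mH_\beta-\mH_\beta$, let $g_l$ be its piecewise Taylor polynomial of degree $\ell$ on the dyadic cubes of side $2^{-l}$. Then $\|g-g_l\|_\infty\le C2^{-l\beta}$. We decompose
\[
g=g_{l_0}+\sum_{l_0<l\le l_1}(g_l-g_{l-1})+(g-g_{l_1}).
\]

\step{The first and last terms} We have $\|g\|_2^2\ge\|g_{l_0}\|_2^2/2-Cr^2$, and $g_{l_0}$ lies in a space of dimension $C2^{l_0d}\le Cnr^k$. Since $\E\zeta^2\le C\kappa r^{2-k}$, inequality \eqref{eq.linear} gives
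\[
\E\sup_g\big\{\mathbb G(g_{l_0})-\|g\|_2^2\big\}\le C\kappa r^2.
\]
Since $\E|\zeta|\le k$, we also have $\E\sup_g\mathbb G(g-g_{l_1})\le Cn^{-\beta/d}$.

\step{The increments} On a cube $I$ of side $2^{-l}$, the function $g_l-g_{l-1}$ is a combination of at most $C$ rescaled monomials $b_{I,\alpha}$, with $|b_{I,\alpha}|\le\1_I$ and coefficients bounded by $C2^{-l\beta}$. Let $w=2^{ld}/n\le1$ and split $\zeta$ according to whether $A\le w$. Both parts are centred, and
\[
\E\big[|\zeta|\1(A\le w)\big]\le kw^{1/k},\qquad\E\big[\zeta^2\1(A>w)\big]\le3\kappa w^{2/k-1}.
\]
Using $\sum_I\sqrt{P_X(I)}\le2^{ld/2}$, we find
\[
\sum_I\E|\mathbb G(b_{I,\alpha})|\le kw^{1/k}+\sum_I\sqrt{3\kappa w^{2/k-1}P_X(I)/n}\le C\sqrt\kappa\,w^{1/k}.
\]
Combining the bounds,
\[
\fR_n(\mH_\beta,M)\le C\Big(\kappa r^2+n^{-\beta/d}+\sqrt\kappa\sum_{l=l_0}^{l_1}2^{-l\beta}(2^{ld}/n)^{1/k}\Big).
\]
The sum is geometric, with first term of order $r^2$ and last term of order $n^{-\beta/d}$. It is at most $C(r^2+n^{-\beta/d})$ if $\beta\ne d/k$, and at most $Cr^2\log n$ otherwise. Theorem \ref{th.general} gives the result.
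\end{proof}

\begin{proof}[Proof of Theorem \ref{th.holder}$(ii)$]
If $\beta>d/2$, then $\beta>d/k$ and the claim follows from $(i)$. Assume now that $a:=d/\beta\ge2$. We combine a multiscale form of Maurey's sampling argument, as in \cite{CKP}, with the minimum distance method of \cite{Ya}. Let $J=\lceil\log_2n/(k+a)\rceil$, and let $\gamma_j$ be the density of $\mathcal N(0,4^{-j}I_k)$.

\step{Reduction to smoothed densities} For laws $\nu,\nu'$ on $[-1,1]^k$,
\begin{equation}\label{eq.scales}
W_1(\nu,\nu')\le C2^{-J}+C\sum_{j=0}^J2^{-j}\|(\nu-\nu')*\gamma_j\|_{L^1}.
\end{equation}
To see this, it suffices to test against $1$-Lipschitz functions $h$ on $\RR^k$ with $|h|\le\sqrt k$. Write $h=(h-h*\gamma_J)+h*\gamma_0+\sum_{j=1}^Jh_j*\gamma_j$, where $h_j=h-h*\mathcal N(0,3\cdot4^{-j}I_k)$. Then $|h_j|\le C2^{-j}$ and $|h-h*\gamma_J|\le C2^{-J}$, which proves \eqref{eq.scales}.

Fix $j\le J$. Adding Gaussian noise to the $Y_i$ produces responses $\widetilde Y_i$ with conditional density $p_j(y|x)=\E\gamma_j(y-f(x))$, where $f=T(U|\cdot)$ is a random element of $\mH_\beta^k$. Let $\|\cdot\|_1$ be the norm of $L^1(dy\,dP_X)$. It is at most a constant times the norm $\|\cdot\|_*$ of $L^2((1+|y|)^{k+1}dy\,dP_X)$.

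\step{A finite approximating family} The class $\mH_\beta^k$ has $2^{-l}$-nets for the supremum norm with log-cardinality at most $C2^{la}$ \cite{KT}. Let $f_l$ be a nearest net point to $f$. Put $D_j=\gamma_j(y-f_j(x))$ and
\[
D_l=\gamma_j(y-f_l(x))-\gamma_j(y-f_{l-1}(x)),\qquad j<l\le J.
\]
Scaling and the mean value theorem give
\[
\Big\|p_j-\sum_{l=j}^J\E D_l\Big\|_1\le C2^{j-J},\qquad
\|D_l\|_*\le C2^{jk/2+j-l},\qquad\sup_x\int|D_l|\,dy\le C2^{j-l}.
\]
An average of $N_l=2^{jk+2(J-l)}$ independent copies of $D_l$ has root mean square distance at most $C2^{j-J}$ from $\E D_l$ in $\|\cdot\|_*$. Let $\mathcal P_j$ be the set of all possible sums over $l$ of such averages, as $f$ ranges over $\mH_\beta^k$. This set depends neither on $\phi$ nor on $P_X$. It contains some $p^\circ$ with $\|p^\circ-p_j\|_1\le CJ2^{j-J}$. Since $a\ge2$,
\[
\log|\mathcal P_j|\le C\sum_{l=j}^JN_l2^{la}\le CJ2^{jk+Ja}\le CJn2^{(j-J)k}.
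\]

\step{Selection} For $p\in\mathcal P_j$ and sets $B=\{(x,y):p'(y|x)>p''(y|x)\}$ with $p',p''\in\mathcal P_j$, define
\[
\Delta(p,B)=\frac1n\sum_{i=1}^n\Big[\int\1_B(X_i,y)\,p(y|X_i)\,dy-\1_B(X_i,\widetilde Y_i)\Big].
\]
The summands are bounded by $C$ and have mean $\int_B(p-p_j)$. Let $\wh p_j$ minimise $\max_B|\Delta(p,B)|$. All members of $\mathcal P_j$ integrate to one, so $\|\wh p_j-p^\circ\|_1=2\int_B(\wh p_j-p^\circ)$ for one of the sets $B$. The minimising property and Hoeffding's maximal inequality give
\[
\E\|\wh p_j-p_j\|_1\le C\|p^\circ-p_j\|_1+C\sqrt{\log(2|\mathcal P_j|)/n}\le CJ2^{j-J},
\]
where we used $k\ge2$. For each $x$, choose a law $\wh\nu_x$ on $[-1,1]^k$ minimising $\sum_j2^{-j}\|\wh\nu_x*\gamma_j-\wh p_j(\cdot|x)\|_{L^1}$, and let $\wh T(\cdot|x)$ generate it. The true conditional law is a competitor. Hence \eqref{eq.scales} and the triangle inequality give $\E[\mW]\le CJ^22^{-J}$, as required.
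\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of \eqref{eq.low1}]
Fix a non-zero smooth function $\eta$ with compact support in $(0,1)^k$ and Hessian of operator norm at most $1/2$. For $t\in[0,1]$, the map $u\mapsto u+t\nabla\eta(u)$ is a bijection of $\RR^k$ that fixes every point outside $(0,1)^k$. It therefore preserves this cube. By uniqueness of the Brenier map, $U+\nabla\eta(U)$ is not uniform. Thus there is a $1$-Lipschitz function $h$, with compact support in $(0,1)^k$, such that $c_h=\E[h(U+\nabla\eta(U))-h(U)]>0$.

Fix also a smooth $\chi\colon\RR^d\to[0,1]$ with compact support in $(0,1)^d$ that equals one on a set of volume at least $1/2$. Let $N=\lceil n^{1/(k\beta+d)}\rceil$ and $M=\lceil C_0N^\beta\rceil$. For $\omega_{ab}\in\{0,1\}$, indexed by $a\in\{0,\dots,N-1\}^d$ and $b\in\{0,\dots,M-1\}^k$, put
\[
\phi_\omega(u,x)=\frac{|u|^2}4+\frac1{2M^2}\sum_{a,b}\omega_{ab}\,\chi(Nx-a)\,\eta(Mu-b).
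\]
These functions are convex in $u$. The perturbation of the gradient has H\"older norm at most $CN^\beta/M$ in $x$. Hence $\phi_\omega\in\Phi(\mH_\beta)$ for a sufficiently large $C_0\ge2$. Write $\nu_{\omega,x}$ for the conditional law under $\phi_\omega$.

The functions $h_b(y)=h(2My-b)/(2M)$ have disjoint supports, and every signed sum of them is $1$-Lipschitz. Thus, for any law $\nu$,
\[
W_1(\nu,\nu_{\omega,x})\ge\sum_b\Big|\int h_b\,d(\nu-\nu_{\omega,x})\Big|.
\]
If $\chi(Nx-a)=1$, then changing $\omega_{ab}$ changes $\int h_b\,d\nu_{\omega,x}$ by $c_h/(2M^{k+1})$. This change affects the sample only if some $(X_i,U_i)$ falls in the block $(a,b)$, an event of probability at most $nN^{-d}M^{-k}\le1/2$. Apply the two-point inequality to each $\omega_{ab}$ under the uniform prior. Summing over $(a,b)$ bounds the Bayes risk from below by
\[
N^dM^k\cdot\frac1{2N^d}\cdot\frac{c_h}{2M^{k+1}}\cdot\frac14=\frac{c_h}{16M}\ge cn^{-\beta/(k\beta+d)}.\qedhere
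\]
\end{proof}

\begin{proof}[Proof of \eqref{eq.low2}]
It suffices to treat $k=2$, since a potential can ignore its remaining arguments. For large $n$, set
\[
R=\log n,\qquad h=R^{-2},\qquad\delta=n^{-\beta/d}R^{-2},\qquad\lambda=1/\lfloor\delta^{-1/2}R^{-19}\rfloor.
\]
Let $q$ be the standard normal quantile function, clipped to $[-R,R]$. For $\theta\in\{0,1\}$, let $r_\theta$ round to the nearest point of the lattice $h(\mathbb Z+\theta/2)$. Define $\iota(t)=\lfloor t/\lambda\rfloor\bmod2$, $q_{\theta,0}=q$ and $q_{\theta,1}=r_\theta\circ q$. Let $T^\theta=\nabla\phi^\theta$ be the Brenier map of the law of
\begin{equation}\label{eq.strip}
\big(U_1,\ \delta\,q_{\theta,\iota(U_1)}(U_2)\big).
\end{equation}

\step{The second coordinate of $T^\theta$} Fix $\theta$ and drop it from the notation. Write $T(U)=(Y_1,\delta Y_2)$ and $Y_2'=q_{\iota(U_1)}(U_2)$. The pairs $(Y_1,Y_2)$ and $(U_1,Y_2')$ have the same law, and $|Y_2|,|Y_2'|\le2R$. Optimality of $T$ against \eqref{eq.strip} gives
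\begin{equation}\label{eq.opt}
0\le\tfrac12\E(Y_1-U_1)^2\le\delta\,\E[U_2(Y_2-Y_2')]\le4R\delta.
\end{equation}
If $\iota(Y_1)\ne\iota(U_1)$, then either $U_1$ is within $\lambda R^{-12}$ of $\lambda\mathbb Z$, or $|Y_1-U_1|\ge\lambda R^{-12}$. By Markov's inequality,
\[
\alpha:=\mathbb P\{\iota(Y_1)\ne\iota(U_1)\}\le2R^{-12}+8R^{25}\delta/\lambda^2\le CR^{-12}.
\]
Let $\psi_i(t)=\int_0^tq_i$ for $i\in\{0,1\}$, with conjugates taken over $[0,1]$, and put
\[
\Gamma=\psi_{\iota(Y_1)}(U_2)+\psi_{\iota(Y_1)}^*(Y_2)-U_2Y_2\ge0.
\]
The same expression with $(U_1,Y_2')$ in place of $(Y_1,Y_2)$ vanishes. Subtract the two and take expectations. The conjugate terms cancel, so \eqref{eq.opt} gives $\E\Gamma\le4R\alpha$. If $s<U_2<1-s$, evaluating the maximum in $\psi_i^*$ at $U_2\pm s$ gives, for $i=\iota(Y_1)$,
\[
|Y_2-q_i(U_2)|\le\Gamma/s+q_i(U_2+s)-q_i(U_2-s).
\]
For each $i\in\{0,1\}$, we have $\int_s^{1-s}(q_i(t+s)-q_i(t-s))\,dt\le8Rs$. Taking $s=R^{-6}$, we obtain
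\begin{equation}\label{eq.second}
\E|Y_2-Y_2'|\le CR(\alpha/s+s+\alpha)\le CR^{-5}.
\end{equation}

\step{Separation of the first coordinates} Let $g=\phi^1-\phi^0$. The interval $I=\{t:0<q(t)<h/2\}$ has length of order $h$, and $r_1\circ q-r_0\circ q=h/2$ on $I$. The function $w(t)=\operatorname{dist}(t,I^c)$ is $1$-Lipschitz, with $w\le Ch$ and $\int w\ge ch^2$. Define
\[
F(u_1)=-\int_0^1w'(u_2)\,g(u_1,u_2)\,du_2=\int_0^1w(u_2)\,\partial_2g(u_1,u_2)\,du_2.
\]
Applying \eqref{eq.second} to both values of $\theta$ gives
\[
\int_0^1\Big|F(u_1)-\iota(u_1)\frac{\delta h}2\int w\Big|\,du_1\le C\delta hR^{-5}=o(\delta h^3).
\]
Since $\iota(u_1+\lambda)=1-\iota(u_1)$, the first expression for $F$ now shows that
\[
c\delta h^3\le\int_0^{1-\lambda}|F(u_1+\lambda)-F(u_1)|\,du_1\le\lambda\int_\Omega|\partial_1g(u)|\,du.
\]
Hence
\begin{equation}\label{eq.separation}
\int_\Omega|T_1^1(u)-T_1^0(u)|\,du\ge c\sqrt\delta\,R^{-25}=c\,n^{-\beta/(2d)}R^{-26}.
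\end{equation}

\step{Hiding $\theta$} Let $N=\lceil(e^34^dn)^{1/d}\rceil$. Take a smooth partition of unity $\chi_a(x)=\chi(Nx-a)$, $a\in\{0,\dots,N\}^d$, on $[0,1]^d$, where $\chi$ is fixed and vanishes outside $(-1,1)^d$. Let $\xi_a$ be independent standard normal variables clipped to $[-R,R]$, and put $z=\sum_a\xi_a\chi_a$. Under hypothesis $\theta$, draw the potential
\[
\phi(u,x)=\phi^\theta(u)+\delta z(x)u_2.
\]
The H\"older norm of $\delta z$ is at most $C\delta RN^\beta=o(1)$. Therefore $\phi\in\Phi(\mH_\beta)$ for large $n$. We show that the two resulting laws of the sample have total variation distance $o(1)$.

Removing the clipping from $q$ and from the $\xi_a$ changes each law by at most $Cne^{-R^2/2}=o(1)$, so we ignore it. By \eqref{eq.strip}, the responses can then be generated as follows. Draw independent standard normals $G_i$ and uniforms $U_{i1}$, and set $H_i=G_i+z(X_i)$. If $\iota(U_{i1})=0$, the response is $(U_{i1},\delta H_i)$. Otherwise, $H_i$ is first rounded to the lattice $h\mathbb Z+h\theta/2+z(X_i)$.

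Join two observations if their covariates are within $2/N$ in maximum norm. For $t=\lceil R\rceil$, Cayley's formula bounds the expected number of subtrees with $t$ vertices by
\[
\binom nt\,t^{t-2}(4/N)^{d(t-1)}\le ne^{t-3(t-1)}\le e^3/n.
\]
We may thus condition on a design whose connected components all have at most $R$ observations. A component $\mathcal C$ involves at most $2^dR$ variables $\xi_a$, and different components involve disjoint sets of them. Let $\bar\xi_{\mathcal C}$ be the average of the variables involved in $\mathcal C$. Since $\sum_a\chi_a=1$,
\[
z(X_i)=\bar\xi_{\mathcal C}+\sum_a(\xi_a-\bar\xi_{\mathcal C})\chi_a(X_i),\qquad i\in\mathcal C.
\]
Let $\mathcal D$ collect all $X_i,U_{i1},H_i$ and all the differences $\xi_a-\bar\xi_{\mathcal C}$ within components. Its law does not depend on $\theta$. The sample is a function, the same under both hypotheses, of $\mathcal D$ and of the phases
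\[
(\bar\xi_{\mathcal C}/h+\theta/2)\bmod1.
\]
Given $\mathcal D$, the $\bar\xi_{\mathcal C}$ are independent Gaussians. The inverse variance of $\bar\xi_{\mathcal C}$ is the number of variables $\xi_a$ in $\mathcal C$ plus the number of observations in $\mathcal C$, which is at most $CR$. By Poisson summation, the conditional density of each phase differs from one by at most
\[
\sum_{j\ne0}\exp\Big(-\frac{2\pi^2j^2}{CRh^2}\Big)\le Ce^{-cR^3}.
\]
There are at most $n$ components, so the total variation distance tends to zero.

Under hypothesis $\theta$, the first coordinate of the conditional Brenier map is $T_1^\theta$, whatever the value of $z$. Le Cam's two-point inequality and \eqref{eq.separation} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.kr}]
Write $u=(u',u_k)$. A map $(u',T_k(u|x))$ whose last coordinate is a quantile function in $u_k$ is the Knothe--Rosenblatt map of the law it generates.

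For the first claim, take $T_k(u|x)=\eps_{\lceil Nu_1\rceil}$. The sample reveals at most $n$ of the $N$ signs, so the Bayes risk is at least $1-n/N$. Let $N\to\infty$.

\step{A family of mixtures} For the second claim, set $m=\lceil(4n)^{1/(2d+k-1)}\rceil$ and $\tau=16\pi dm$. Let $q_\pm$ be the quantile functions of the densities
\[
p_\pm(t)=\1(|t|\le1/2)\pm\tfrac12\cos(\tau t)\1(|t|\le1/4).
\]
Divide $[0,1]^{k-1}$ into cubes of side $1/m$, and let $b(u')\in\{0,\dots,m-1\}^{k-1}$ index the cube containing $u'$. Take signs $\omega_{jb}$, where $j\in\{1,\dots,m\}^d$. Let $j(u_1)$ be constant on each of $N$ equal intervals, with independent uniform values. Then
\[
T_k(u|x)=q_{\omega_{j(u_1),b(u')}}(u_k)+\ip{j(u_1)}x/(8dm)
\]
defines an element of $\mathcal K$. Averaging over the labels gives the conditional density
\[
p_\omega(y|x)=m^{-d}\sum_jp_{\omega_{j,b(y')}}\big(y_k-\ip jx/(8dm)\big),\qquad y'\in[0,1]^{k-1}.
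\]
Two observations share an interval with probability at most $n^2/N$. The law of the sample is therefore within $n^2/N$ in total variation of that of a sample from $p_\omega$. By the law of large numbers, the expected $W_1$ distance between the law of $T(U|x)$ and $p_\omega(\cdot|x)$ tends to zero as $N\to\infty$. It thus suffices to bound the Bayes risk for $p_\omega$, with $\omega$ uniform.

\step{The Bayes risk} Changing $\omega_{jb}$ changes $p_\omega$ by at most $m^{-d}$. It does so only where $b(y')=b$ and $y_k\in[-1/4,3/8]$, and there $p_\omega\ge1/2$. The Kullback--Leibler divergence between the sample laws is at most $2nm^{-2d-k+1}\le1/2$. By Pinsker's inequality, any guess of $\omega_{jb}$ is wrong with probability at least $1/4$.

Let $\omega'$ be a fresh draw from the posterior. It is marginally uniform, and by the triangle inequality twice the Bayes risk is at least $\E W_1(p_\omega(\cdot|X),p_{\omega'}(\cdot|X))$, with $X$ independent of $(\omega,\omega')$. Fix a smooth non-zero $\chi\ge0$ with compact support in $(0,1)^{k-1}$. Every signed sum of the functions
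\[
m^{-1}\chi(my'-b)\sin(\tau y_k)\1(|y_k|\le1/8)
\]
is $C$-Lipschitz. Integrating them against $p_\omega-p_{\omega'}$ yields
\[
W_1\big(p_\omega(\cdot|x),p_{\omega'}(\cdot|x)\big)\ge cm^{-k-d}\sum_b|D_b(x)|,\qquad
D_b(x)=\sum_j(\omega_{jb}-\omega'_{jb})\sin(2\pi\ip jx).
\]
Orthogonality of the sines gives $\E D_b(X)^2\ge m^d/2$. Khintchine's inequality, applied to $\omega$ and $\omega'$ separately, gives $\E D_b(X)^4\le Cm^{2d}$. By H\"older's inequality, $\E|D_b(X)|\ge cm^{d/2}$. Summing over the $m^{k-1}$ values of $b$ bounds the risk from below by $cm^{-1-d/2}$, which is the claimed order.
\end{proof}

\end{document}
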